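# Which Ambiguity Sets Are Wasserstein Balls?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong duality for Wasserstein distributionally robust optimization holds for arbitrary measurable transport costs. We determine what this freedom in the cost can model. For a nonatomic nominal distribution on a compact space, the limits of transport balls are exactly the balls of randomized costs. Each is already a limit of $p$-Wasserstein balls for metrics equivalent to the original one. A law-invariant ambiguity set is such a limit if and only if its adversary chooses among independent nominal samples at random prices. This gives a complete list of the spectral risk measures that are limits of Wasserstein robust losses, and conditional value-at-risk is not on it. It also gives a rigidity theorem for $\phi$-divergences. Kullback–Leibler balls are limits of Wasserstein balls, but no nontrivial $\chi^2$, Hellinger, Burg, Jeffreys or other Cressie–Read ball is, whatever the costs and radii.

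## 1. Introduction

We study the worst-case expectation

$$
\sup_{P\in\mathcal P(\mathcal X)}\big\{\mathbb E_P[f]:\ \mathcal K_c(\widehat P,P)\le\rho\big\},\qquad 
\mathcal K_c(\widehat P,P)=\inf_{\widehat X\sim\widehat P,\ X\sim P}\mathbb E[c(\widehat X,X)].\tag{P}
$$

Here $\widehat P$ is a nominal distribution, $f$ is a loss, and the cost $c\ge0$ vanishes on the diagonal. Zhang, Yang and Gao [1] showed that on a Polish space, for every Borel cost and every $\rho>0$, the value of (P) is

$$
\inf_{\lambda>0}\Big\{\lambda\rho+\mathbb E_{\widehat P}\Big[\sup_x\{f(x)-\lambda c(\widehat X,x)\}\Big]\Big\}.\tag{D}
$$

The modeler may therefore choose any cost, or learn one from data [2]. Which ambiguity sets can be obtained, or approximated, in this way? In particular, are divergence balls special cases? Blanchet, Kuhn, Li and Taşkesen [3] unify the two families by enlarging (P) with a likelihood-ratio variable and a moment constraint. To our knowledge, it was not known when such an enlargement is necessary.

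We describe all limits of transport balls (Theorem 1) and give a normal form for the law-invariant ones (Theorem 2). We then classify the spectral ambiguity sets among them (Theorem 3). Finally, we prove that a differentiable, strictly convex divergence with even one nontrivial ball of this kind must have the asymptotic curvature of the Kullback–Leibler (KL) divergence (Theorem 4).

The main difficulty is that a ball reveals only one level set of the transport cost, and the multiplier in (D) depends on the loss in an unknown way. The criteria known for penalized problems therefore do not apply. Table 1 summarizes the closest work, which is discussed further after the proof of Theorem 1.

**Table 1.** Closest earlier results.

| | Object | Model | Result |
|---|---|---|---|
| [1] | a given ball | (P) | dual formula |
| [3] | divergence balls | enlarged (P) | embedding |
| [4, 5, 6] | penalties on a finite set | random utility | criterion, counterexamples |
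| [7] | homogeneous functionals | random sup-measures | criterion |
| This paper | a single ambiguity set | (P) and its limits | representation, classification |

Section 2 identifies the limits of transport balls, and Section 3 treats law-invariant sets. Section 4 gives examples, Section 5 contains the classification results, and Section 6 concludes.

## 2. Model Formulation and Main Representation

### 2.1. Main Assumptions

**Notations.** The space $\mathcal P(\mathcal X)$ carries the weak topology, and $C(\mathcal X)$ carries the supremum norm $\|\cdot\|$. Losses are bounded Borel functions. An *ambiguity set* is a nonempty closed convex set $\mathfrak M\subset\mathcal P(\mathcal X)$, and $\varrho_{\mathfrak M}(f)=\sup_{P\in\mathfrak M}\mathbb E_P[f]$.

**Assumption 1.** $(\mathcal X,d_0)$ is a compact metric space without isolated points, and $\widehat P$ is nonatomic.

This assumption holds throughout.

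**Definition 1.** An ambiguity set $\mathfrak M$ is *representable* if there are Borel costs $c_n:\mathcal X^2\to[0,\infty]$, vanishing on the diagonal, and radii $\rho_n>0$ such that the values of (P) converge to $\varrho_{\mathfrak M}(f)$ for every $f\in C(\mathcal X)$.

A *discrepancy* is a convex function $D:\mathcal P(\mathcal X)\to[0,\infty]$ with $D(\widehat P)=0$. Its hard and soft robust losses are

$$
\mathcal L_D(\rho;f)=\sup\{\mathbb E_P[f]:D(P)\le\rho\},\qquad \mathcal G_D(f)=\sup_P\{\mathbb E_P[f]-D(P)\}.
$$

A lower semicontinuous $D$ is determined by the values of $\mathcal G_D$ on $C(\mathcal X)$, by the Fenchel–Moreau theorem. We write $D_n\to D$ if $\mathcal L_{D_n}(\rho;f)\to\mathcal L_D(\rho;f)$ for all $\rho>0$ and $f\in C(\mathcal X)$.

The next lemma rests on the Legendre-transform argument of [1]. Lemmas are proved in Appendix A.

**Lemma 1.** *For $\rho>0$,*

$$
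\mathcal L_D(\rho;f)=\inf_{\lambda>0}\{\lambda\rho+\lambda\mathcal G_D(f/\lambda)\},\qquad \mathcal G_D(f)=\sup_{r>0}\{\mathcal L_D(r;f)-r\}.
$$

*Up to an error $\varepsilon$, both optimizations can be restricted to finite grids depending only on $\varepsilon$, $\rho$ and a bound for $\|f\|$. Hence $D_n\to D$ if and only if $\mathcal G_{D_n}\to\mathcal G_D$ pointwise on $C(\mathcal X)$.*

**Randomized costs.** Let $\Xi$ be the set of lower semicontinuous functions $\xi:\mathcal X\to[0,\infty]$ with minimum $0$. Put

$$M_f(\xi)=\sup_x\{f(x)-\xi(x)\}.$$

The maps $M_f$, $f\in C(\mathcal X)$, induce the topology of $\Gamma$-convergence, in which $\Xi$ is compact and metrizable [8]. The map $(\xi,x)\mapsto\xi(x)=\sup_{f\in C(\mathcal X)}\{f(x)-M_f(\xi)\}$ is lower semicontinuous. For a law $\Pi$ on $\Xi$, the function

$$
\mathcal K_\Pi(P)=\min\{\mathbb E[\xi(X)]:\ \xi\sim\Pi,\ X\sim P\}
$$

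is therefore convex and lower semicontinuous. Measurable selection on Polish spaces, as in [1], gives

$$
\mathcal G_{\mathcal K_\Pi}(f)=\mathbb E_\Pi[M_f(\xi)]\quad\text{for every loss } f.\tag{1}
$$

Suprema and infima over Borel sets, here and below, are universally measurable in $\xi$.

We call $\mathcal K_\Pi$ a *randomized cost* if $\mathcal K_\Pi(\widehat P)=0$. Then $\xi$ can be coupled with $\widehat X\sim\widehat P$ so that $\xi(\widehat X)=0$. Thus $\xi$ plays the role of $c(\widehat X,\cdot)$ but may depend on extra noise. By gluing, several couplings can always be realized with the same $\xi$.

**Complete Alternation (CA).** A functional $\mathcal G$ satisfies (CA) if, for all $k\ge1$ and $f,f_1,\dots,f_k\in C(\mathcal X)$,

$$
\sum_{J\subset\{1,\dots,k\}}(-1)^{|J|}\,\mathcal G\Big(f\vee\bigvee_{j\in J}f_j\Big)\le0 .
$$

**Lemma 2.** *Suppose $\mathcal G:C(\mathcal X)\to\mathbb R$ satisfies (CA), $\mathcal G(0)=0$, and $\mathcal G(f+a)=\mathcal G(f)+a$ for constants $a$. Then $\mathcal G(f)=\mathbb E_\Pi[M_f]$ for some law $\Pi$ on $\Xi$.*

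### 2.2. The Representation and its Proof

A *feature metric* has the form

$$d(x,x')=\big(\|\Psi(x)-\Psi(x')\|_2^2+\delta^2d_0(x,x')^2\big)^{1/2},$$

where $\Psi:\mathcal X\to\mathbb R^m$ is Lipschitz and $\delta>0$. It is bi-Lipschitz equivalent to $d_0$.

**Theorem 1.** *Fix $p\in[1,\infty)$. For a lower semicontinuous discrepancy $D$, the following are equivalent.*

- *(I) $\mathcal G_D$ satisfies (CA).*
- *(II) $D$ is a randomized cost.*
- *(III) $\mathcal K_{d_n^p}(\widehat P,\cdot)\to D$ for some feature metrics $d_n$.*
- *(IV) $\mathcal K_{c_n}(\widehat P,\cdot)\to D$ for some Borel costs $c_n$.*

*Moreover, an ambiguity set is representable if and only if it equals $\{\mathcal K_\Pi\le1\}$ for a randomized cost $\mathcal K_\Pi$.*

**Remark 1 (Order and regularity).** Every order $p$ produces the same limits. Costs that are discontinuous, asymmetric or infinite produce no others.

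**Remark 2 (Negative results).** Suppose $\mathfrak M$ is not representable. Since $C(\mathcal X)$ is separable, there are finitely many continuous losses and an $\varepsilon>0$ such that every choice of cost and radius misses $\varrho_{\mathfrak M}$ by at least $\varepsilon$ on one of them.

*Proof of Theorem 1.* Lemma 2 and (1) give (I)⇒(II), and (III)⇒(IV) is immediate.

(IV)⇒(I). By [1], the soft robust loss of a Borel cost is $\mathbb E_{\widehat P}[\sup_x\{f(x)-c(\widehat X,x)\}]$. The inner supremum preserves maxima of losses, and for real numbers

$$
\sum_J(-1)^{|J|}\big(a\vee\max_{j\in J}a_j\big)=-\big(\min_ja_j-a\big)_+ .\tag{2}
$$

So (CA) holds for each $c_n$, and it passes to the limit by Lemma 1.

(II)⇒(III). Fix a finite set $F\subset C(\mathcal X)$, a number $\varepsilon>0$, and a coupling with $\xi(\widehat X)=0$. Partition $\mathcal X$ and $\Xi$ into finitely many Borel cells on which each $f\in F$, respectively each $M_f$, oscillates by at most $\varepsilon$. Let $E_1,\dots,E_m$ be the product cells of positive probability, and let $q_j$ be their probabilities. Since $\widehat P$ is nonatomic, there are disjoint sets $A_j$ with $\widehat P(A_j)=q_j$, each inside the $\mathcal X$-cell of $E_j$.

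Choose $(\xi_j,x_j)\in E_j$ with $\xi_j(x_j)=0$, and put

$$b_j=\max_{f\in F}\big(f-M_f(\xi_j)-\varepsilon\big)_+ .$$

This function is continuous, vanishes on $A_j$, and is at most $\xi_j$. Therefore $M_f(\xi_j)\le M_f(b_j)\le M_f(\xi_j)+\varepsilon$ for $f\in F$.

As $\mathcal X$ has no isolated points, we can choose distinct points $x_{j,f}$ that maximize $f-b_j$ up to $\varepsilon$. Choose compact sets $A_j'\subset A_j$ that avoid these points and have total mass at least $1-\varepsilon$. Take continuous functions $\chi_j:\mathcal X\to[0,1]$ with disjoint supports, equal to $1$ on $A_j'\cup\{x_{j,f}:f\in F\}$. With $R=\max_j\|b_j\|^{1/p}$, define

$$\Psi_j=\chi_j\,(R-b_j^{1/p}),\qquad j=1,\dots,m.$$

If $\widehat x\in A_j'$, then $\|\Psi(\widehat x)-\Psi(x)\|_2^p\ge b_j(x)$ for all $x$, with equality at each $x_{j,f}$. Hence, for $f\in F$, the soft robust loss of this cost is within $2\varepsilon(1+\|f\|)$ of $\mathbb E_\Pi[M_f]$.

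Replacing $\Psi$ by a uniformly close Lipschitz map and adding a small $\delta$ changes the cost by a uniformly small amount. Let $F$ increase to a dense set and let $\varepsilon\to0$. Soft robust losses are $1$-Lipschitz in $f$, so Lemma 1 gives (III).

For the last assertion, (III) shows that $\{\mathcal K_\Pi\le1\}$ is representable. Conversely, rescale the costs in Definition 1 so that $\rho_n=1$. Along a subsequence, their soft robust losses converge on $C(\mathcal X)$ to a functional $\mathcal G\ge\mathbb E_{\widehat P}$ that satisfies the hypotheses of Lemma 2. The resulting $\Pi$ has

$$\mathcal K_\Pi(\widehat P)=\sup_{f\in C(\mathcal X)}\{\mathbb E_{\widehat P}[f]-\mathcal G(f)\}=0.$$

By Lemma 1, $\mathfrak M$ and $\{\mathcal K_\Pi\le1\}$ have the same support function, so they are equal. ∎

The equivalence of (I) and (II) adapts classical ideas. On a finite set, its smooth form is the Williams–Daly–Zachary theorem of discrete choice [4, 6]. Molchanov and Strokorb [7] prove a homogeneous analogue in the tradition of Choquet's theorem. Galichon and Salanié [9] interpret the conjugate of an expected maximum as a transport value. The approximation by metrics and the analysis of a single ball, to which we now turn, are not contained in these works.

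## 3. Discussion on Law Invariance

An ambiguity set is *law-invariant* if $\varrho_{\mathfrak M}(f)$ depends only on the law of $f$ under $\widehat P$. The next theorem plays the role of Kusuoka's representation [10] for Wasserstein robust losses. It assumes no symmetry of the approximating costs.

**Theorem 2.** *A law-invariant ambiguity set $\mathfrak M$ is representable if and only if there is a random sequence $0=a_1\le a_2\le\cdots$ in $[0,\infty]$, with $a_i\to\infty$ almost surely, such that for every loss $f$*

$$
\varrho_{\mathfrak M}(f)=\inf_{\lambda>0}\Big\{\lambda+\mathbb E\Big[\max_i\{f(X_i)-\lambda a_i\}\Big]\Big\}.\tag{3}
$$

*Here the $X_i$ are independent with law $\widehat P$, and independent of $(a_i)$.*

Formula (3) describes the unit ball of the randomized cost with $\xi(X_i)=a_i$ and $\xi=\infty$ elsewhere. We call it a *resampling cost*.

*Proof.* Sufficiency follows from Theorem 1. For necessity, write $\mathfrak M=\{\mathcal K_\Pi\le1\}$ and $\varrho=\varrho_{\mathfrak M}$. By Lemma 1 and (1),

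$$\varrho(\mathbf 1_A)=\inf_{\lambda>0}\{\lambda+\mathbb E_\Pi[(1-\lambda\inf\nolimits_A\xi)_+]\}.$$

With $q_T(A)=\Pi(\inf_A\xi\le T)$, it follows for any randomized cost that

$$
\min\{q_T(A),1/T\}\le\varrho(\mathbf 1_A)\le q_T(A)+1/T.\tag{4}
$$

Law invariance gives $\varrho(\mathbf 1_A)=h(\widehat P(A))$, with $h$ nondecreasing and $h(0)=0$. Let closed balls $B_n$ shrink to a point of the support of $\widehat P$. The upper semicontinuous functions $P\mapsto P(B_n)$ decrease to $0$ on the compact set $\mathfrak M$. Dini's theorem gives $h(0+)=0$. By (4), $q_T(A)\le T\,h(\widehat P(A))$ for $T\ge1$. In particular, $\xi(x)=\infty$ almost surely for each fixed $x$.

Take finite Borel partitions of $\mathcal X$ with mesh tending to zero. Their largest cell masses also tend to zero. Given a finitely supported law $\mu$ on $\mathbb R$, let $f_n$ be the random loss that assigns independent $\mu$-distributed values to the cells. By Chebyshev's inequality, $\widehat P(f_n=y)\to\mu(\{y\})$ in probability for each $y$.

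First let $\mu$ be Bernoulli with parameter $u<1/2$. A fixed infinite set meets $\{f_n=1\}$ with probability tending to one. Hence

$$\Pi(\{\xi\le T\}\text{ is infinite})\le T\,h(2u).$$

Letting $u\to0$ shows that, almost surely, $\{\xi\le T\}$ is finite for every $T$. Let $a_1\le a_2\le\cdots$ list the finite values of $\xi$ with multiplicity, followed by $\infty$ if the list ends.

Now let $\mu$ be the law of a simple loss $f$, and fix $\lambda>0$. Take independent copies $\xi,\xi'$. The set $\{\xi<\infty\}$ is countable, so it is almost surely disjoint from $\{\xi'<\infty\}$. The suprema of $f_n-\lambda\xi$ and $f_n-\lambda\xi'$ involve only the finitely many points of cost at most $2\|f\|/\lambda$. For large $n$ these points lie in distinct cells and receive independent values.

By dominated convergence, the first two moments of the random variable $\mathbb E_\Pi[\sup(f_n-\lambda\xi)]$ tend to $m_\lambda$ and $m_\lambda^2$, where $m_\lambda=\mathbb E[\max_i\{f(X_i)-\lambda a_i\}]$. The finite grids of Lemma 1 then show that $\varrho(f_n)$ converges in probability to the right side of (3).

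On the other hand, $f_n$ has a rearrangement that differs from $f$ on a set of mass $u_n$, where $u_n\to0$ in probability. Thus $|\varrho(f_n)-\varrho(f)|\le2\|f\|h(u_n)\to0$ in probability. This proves (3) for simple losses. Uniform approximation gives the general case. ∎

## 4. Examples

**Example 1 (KL divergence).** Let $T_1<T_2<\cdots$ be the points of a unit-rate Poisson process, and set $a_i=\log(T_i/T_1)$. The variable $\min_iT_ie^{-f(X_i)}$ is exponential with rate $\mathbb E_{\widehat P}[e^f]$. This is the Gumbel-max identity [11], and it gives

$$\mathbb E\big[\max_i\{f(X_i)-a_i\}\big]=\log\mathbb E_{\widehat P}[e^f].$$

The right side is the soft robust loss of $\mathrm{KL}(\cdot\,\|\widehat P)$, which is therefore a resampling cost. By Theorem 1, one sequence of feature metrics makes $2$-Wasserstein robust losses converge to KL robust losses, for all continuous losses and all positive radii at once.

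**Example 2 (Moment equalities).** Suppose $\mathbb E_P[v]$ is constant on a representable set $\{\mathcal K_\Pi\le1\}$, where $v$ is a loss. Mixing with $\widehat P$ shows that it is constant on $\{\mathcal K_\Pi<\infty\}$. Let $X$ have finite expected cost. Selecting whichever of $X,\widehat X$ has the larger value of $v$ also has finite expected cost. Hence $v(X)=v(\widehat X)$ almost surely. A representable set that fixes the mean of $v$ thus fixes its entire law. For instance, the set of all distributions on $[0,1]$ with the nominal mean is not representable.

## 5. Classification Results

### 5.1. Spectral Risk Measures

Let $h:[0,1]\to[0,1]$ be continuous and concave, with $h(0)=0$ and $h(1)=1$. The law-invariant ambiguity set

$$\mathfrak M_h=\{P:\ P(A)\le h(\widehat P(A))\text{ for all Borel }A\}$$

generates the spectral risk measure $\varrho_h(f)=\int_0^\infty h(\widehat P(f>t))\,dt$ for $f\ge0$.

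**Theorem 3.**

- *(I) $\mathfrak M_h$ is representable if and only if $h(u)=1-\mathbb E[(1-u)^N]$ for a random positive integer $N$. Equivalently, $\varrho_h(f)=\mathbb E[\max_{i\le N}f(X_i)]$, with $N$ independent of the $X_i$.*
- *(II) Every $\mathfrak M_h$ contains a representable set $\mathfrak M$ with $\varrho_{\mathfrak M}(f)\ge(1-1/e)\varrho_h(f)$ for all $f\ge0$. No larger constant works for all $h$.*

Conditional value-at-risk at level $\beta\in(0,1)$ has $h(u)=\min\{1,u/\beta\}$. This function is not analytic on $(0,1)$, so it is excluded. The power distortions $u^\alpha$, $0<\alpha<1$, are included. For fixed $N$, the functional in (I) is the MINVAR of Cherny and Madan [12]. The constant in (II) is familiar from correlation gaps [13].

*Proof.* (I) For sufficiency, take $a_i=0$ for $i\le N$ and $a_i=\infty$ afterwards.

For necessity, use Theorem 2. Let $U:\mathcal X\to(0,1)$ be uniform under $\widehat P$. The distribution $P^*$ with density $h'(U)$ lies in $\mathfrak M_h$, and $P^*(U\le u)=h(u)$ for all $u$. So there is a random index $I$ with $X_I\sim P^*$ and $\mathbb E[a_I]\le1$. Put $U_i=U(X_i)$ and $N=\#\{i:a_i<\infty\}$. Call $u\in(0,1)$

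- *slack* if, almost surely, $U_I\le u$ whenever $U_i\le u$ for some $i\le N$;
- *tight* if $\mathbb E[a_I]=1$ and, almost surely, $a_I>0$ implies $U_I\le u<U_1$.

Every $u$ is slack or tight. Indeed, suppose $u$ is not tight, and replace $I$ by $1$ wherever the implication fails. This does not decrease $\mathbf 1\{U_I\le u\}$, and it leaves part of the budget unused. If $u$ is not slack either, that budget can raise $\Pr(U_I\le u)$ above $h(u)$, which is impossible.

If tight levels accumulated at $0$, then $a_I=0$ almost surely, contrary to $\mathbb E[a_I]=1$. So all small levels are slack.

Suppose some $u$ is tight, and choose a slack $u'<u$. With positive probability there is a first index $k$ with $0<a_k<\infty$. By independence, with positive probability we also have $U_1,\dots,U_{k-1}\in(u',u]$ and $U_k\le u'$. On this event slackness forces $a_I>0$, although $U_1\le u$. This contradicts tightness.

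Thus every level is slack, and $h(u)=1-\mathbb E[(1-u)^N]$. Since $h(0+)=0$, the variable $N$ is finite almost surely.

(II) The function $h$ is a mixture of the functions $\min\{1,\kappa u\}$ with $\kappa\ge1$. Write $\kappa=j+\theta$, with $j$ an integer and $0\le\theta<1$. Let $N=j+1$ with probability $\theta$, and $N=j$ otherwise. Then $\mathbb E[(1-u)^N]=(1-u)^j(1-\theta u)$ lies between $1-\kappa u$ and $e^{-\kappa u}$. Hence

$$(1-1/e)\min\{1,\kappa u\}\le1-\mathbb E[(1-u)^N]\le\min\{1,\kappa u\}.$$

Mixing over $\kappa$ proves the first claim.

For sharpness, take $h(u)=\min\{1,ku\}$ and suppose $\mathfrak M=\{\mathcal K_\Pi\le1\}\subset\mathfrak M_h$. Partition $\mathcal X$ into $n>kT$ cells of equal mass. By (4), each cell has $q_T\le k/n$. So the expected number of cells on which $\inf\xi\le T$ is at most $k$. Let $A$ include each cell independently with probability $1/k$. Jensen's inequality and (4) give

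$$\mathbb E[\varrho_{\mathfrak M}(\mathbf 1_A)]\le1-(1-1/k)^k+1/T,$$

whereas $\mathbb E[\varrho_h(\mathbf 1_A)]\to1$ as $n\to\infty$. Now let $T\to\infty$ and $k\to\infty$. ∎

### 5.2. Divergence Balls

Let $\phi:(0,\infty)\to\mathbb R$ be differentiable and strictly convex, with $\phi(1)=0$. Put $\phi(0)=\phi(0+)$ and $\phi'_\infty=\lim_{\ell\to\infty}\phi(\ell)/\ell$. For the Lebesgue decomposition $P=L_P\widehat P+P^\perp$, set

$$D_\phi(P)=\mathbb E_{\widehat P}[\phi(L_P)]+\phi'_\infty P^\perp(\mathcal X),$$

with $\infty\cdot0=0$. This is a lower semicontinuous discrepancy.

**Theorem 4.** *Suppose that, for one $\rho>0$, the ball $\{D_\phi\le\rho\}$ is representable and differs from $\mathcal P(\mathcal X)$. Then:*

- *(I) $D_\phi$ is a resampling cost. In particular, its balls of every positive radius are representable.*
- *(II) $\phi$ is smooth, and there is $\lambda\in(0,\infty)$ such that $\ell\phi''(\ell)\le\lambda$ for all $\ell$ and $\ell\phi''(\ell)\to\lambda$ as $\ell\to\infty$.*
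- *(III) Either $D_\phi=\lambda\,\mathrm{KL}$, or there is $\varepsilon>0$ with $\lambda-\ell\phi''(\ell)\ge\varepsilon(\log\ell)/\ell$ for all large $\ell$.*

**Corollary 1.** *Suppose $\phi''$ is a rational function or a multiple of a power. A ball $\{D_\phi\le\rho\}\ne\mathcal P(\mathcal X)$ with $\rho>0$ is representable if and only if $D_\phi$ is a multiple of KL.*

For such $\phi$, (II) gives $\lambda-\ell\phi''(\ell)=O(1/\ell)$, so the corollary follows from (III) and Example 1. It covers both $\chi^2$-divergences, the Hellinger, Burg, Jeffreys and Jensen–Shannon divergences, and the whole Cressie–Read family.

**Remark 3 (Sharpness).** Strict convexity cannot be dropped, because total variation is a transport cost. The power of $\ell$ in (III) cannot be improved either. Appendix B.4 gives randomized costs other than KL with $\lambda-\ell\phi''(\ell)=O(\ell^{-\alpha})$, for each $\alpha\in(1/2,1)$.

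The closest earlier negative result we know is due to Hofbauer and Sandholm [5]. They show that the Burg *penalty* on four or more points has no random utility representation. A statement about a penalty leaves open whether its ball is the ball of some other cost. The first two propositions below address this. Together with the third, they prove Theorem 4. Their proofs are in Appendix B.

**Proposition 1.** *Under the hypothesis of Theorem 4, $\phi'_\infty=\infty$.*

**Proposition 2.** *If $\phi'_\infty=\infty$ and one ball of $D_\phi$ with positive radius is representable, then $D_\phi$ is a resampling cost.*

**Proposition 3.** *If $\phi'_\infty=\infty$ and $D_\phi$ is a resampling cost, then (II) and (III) hold.*

The idea behind Proposition 2 is that a vanishing amount of mass, placed on a rare event, can use up any prescribed part of the budget. One ball therefore encodes all the smaller ones.

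## 6. Concluding Remarks

Arbitrary costs let the Wasserstein model approximate KL ambiguity, but they do not reach conditional value-at-risk or the other classical strictly convex divergences. For those sets, some enlargement of the model, such as the one in [3], is necessary.

Our results assume a compact space and a nonatomic nominal distribution, and the classification on a fixed finite space is different. Theorem 4 does not cover generators that have kinks or affine pieces. It also gives no explicit list of the divergences in the second alternative of (III).

## Appendix A. Auxiliary Results

*Proof of Lemma 1.* The function $r\mapsto\mathcal L_D(r;f)$ is concave, nondecreasing and bounded by $\|f\|$. Exchanging suprema gives

$$\sup_{r>0}\{\mathcal L_D(r;f)-\lambda r\}=\lambda\mathcal G_D(f/\lambda),\qquad\lambda>0.$$

This proves the second identity. For the first, take $\lambda$ to be a supergradient at $\rho$, or let $\lambda\downarrow0$ if that supergradient is zero.

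The right side of the display is nonincreasing in $\lambda$ and bounded by $\|f\|$. So only bounded ranges of $\lambda$ and $r$ matter. Rounding them up to multiples of $\delta$ worsens the objectives by at most $\delta\rho$ and $\delta$. ∎

*Proof of Lemma 2.* Condition (CA) with $k=1$ makes $\mathcal G$ monotone, and hence $1$-Lipschitz. Fix $\varepsilon>0$ and an $\varepsilon^2$-net $x_1,\dots,x_m$. For $v\in\mathbb R^m$, put

$$
Tv=\max_k\big\{v_k-\varepsilon^{-1}(d_0(\cdot,x_k)-\varepsilon^2)_+\big\},\qquad H(v)=\mathcal G(Tv).
$$

The map $T$ preserves maxima, commutes with adding constants, and sends $0$ to $0$. So $H$ inherits the properties of $\mathcal G$. Define

$$F(v)=\varepsilon^{-1}\big[H(v\vee\varepsilon)-H(v\vee0)\big].$$

This function is continuous and nonnegative, with $F(v)=F(v\vee0)$ and $F(0)=1$. Apply (CA) to vectors that raise single coordinates, together with the constant vector $\varepsilon$. This shows that all alternating rectangle sums of $F$ are nonnegative. Thus $F(v)=\Pr(Z\ge v)$ for a random vector $Z\in[0,\infty]^m$. Since $F(\varepsilon,\dots,\varepsilon)=0$, we have $\min_kZ_k<\varepsilon$ almost surely.

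Let $W=\max_k(v_k-Z_k)$, which is bounded. For every integer $j$,

$$H(v\vee(j+1)\varepsilon)-H(v\vee j\varepsilon)=\varepsilon\Pr(W\le j\varepsilon).$$

Summing over $-J\le j<J$ for large $J$ gives $H(v)=\mathbb E[\varepsilon\lceil W/\varepsilon\rceil]$.

Set $\xi(x_k)=Z_k-\min_lZ_l$, and $\xi=\infty$ elsewhere. For $v_k=f(x_k)$ we obtain $|H(v)-\mathbb E[M_f(\xi)]|\le\varepsilon$. If $f$ is $\varepsilon^{-1}$-Lipschitz, then also $\|Tv-f\|\le\varepsilon$. Any weak limit point $\Pi$ of the laws of $\xi$, as $\varepsilon\to0$, therefore represents $\mathcal G$ on Lipschitz functions. Density completes the proof. ∎

## Appendix B. Proofs for Section 5.2

Adding a multiple of $\ell-1$ to $\phi$ does not change $D_\phi$. Positive multiples of resampling costs are resampling costs. We may therefore scale $\phi$ so that $\rho=1$. Write $D=D_\phi$, $\mathfrak M=\{D\le1\}$ and $\varrho=\varrho_{\mathfrak M}$.

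### B.1. Proof of Proposition 1

Suppose $\phi'_\infty<\infty$, and normalize it to $0$, so that $\phi'<0$. Let $\mathfrak M=\{\mathcal K_\Pi\le1\}$. We construct two losses whose robust values are equal for $D$ but different for $\mathcal K_\Pi$.

Choose $\delta\in(0,1)$ with $\phi(1-\delta)\le1$, and put $T=2/\delta$. For every $x$, the ball contains a distribution with mass $\delta$ at $x$. Markov's inequality gives $\Pi(\xi(x)\le T)\ge\delta/2$. Let $\theta(\xi)$ be the $\widehat P$-essential infimum of $\xi$. By Fubini's theorem, $\Pi(\theta\le T)>0$. Applying Fubini's theorem to an infinite independent sample from $\widehat P$, we also find a countable set $Z$ with $\inf_Z\xi\le\theta$ almost surely.

Since $\mathfrak M\ne\mathcal P(\mathcal X)$, we have $\phi(0)>1$. Choose $\ell_0\in(0,1)$ with $\phi(\ell_0)>1$, and let $\ell_1=1$. For large $\ell_2$, the point $(1,1)$ is interior to the triangle with vertices $(\ell_i,\phi(\ell_i))$. Put

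$$y_i=\phi'(\ell_i),\qquad\varepsilon=-y_2>0,\qquad\Lambda=|y_0|+2,\qquad M=\Lambda T+|y_0|.$$

Choose $\ell_*\ge0$ with $-M\in\partial\phi(\ell_*)$.

When $\theta\le T$, the set $\{\xi\le\theta-\varepsilon/(2\Lambda)\}$ is compact and $\widehat P$-null. It lies in a finite union of sets from a countable base, of arbitrarily small mass. There are only countably many such unions. So there is a fixed open set $U$, of mass as small as we wish, for which the event

$$E=\big\{\theta\le T,\ \{\xi\le\theta-\varepsilon/(2\Lambda)\}\subset U\big\}$$

has positive probability.

Take $\widehat P(U)\le1/M$, and small enough for the following construction. Let $L=\ell_*$ on $U$, and let $L$ take the values $\ell_0,\ell_1,\ell_2$ elsewhere, in proportions such that $\mathbb E_{\widehat P}[L]=\mathbb E_{\widehat P}[\phi(L)]=1$. Let $f$ take the corresponding values $-M,y_0,y_1,y_2$. Let $\tilde f=0$ on $Z$ and $\tilde f=f$ elsewhere.

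For $P\in\mathfrak M$, the bound $\tilde f\le0$ and the subgradient inequality give

$$
\mathbb E_P[\tilde f]\le\mathbb E_{\widehat P}[fL_P]\le\mathbb E_{\widehat P}[fL+\phi(L_P)-\phi(L)]\le\mathbb E_{\widehat P}[fL]\le\varrho(f).
$$

Thus $\varrho(\tilde f)\le\varrho(f)$.

On the other hand, $\varrho(\tilde f)=\inf_{\lambda>0}\{\lambda+\mathbb E_\Pi[\sup(\tilde f-\lambda\xi)]\}$. This value is nonpositive, and the expectation is at least $\mathbb E_{\widehat P}[f]\ge y_0-1$. So only $\lambda\le\Lambda$ matters. For such $\lambda$, on $E$,

$$\sup(f-\lambda\xi)\le-\lambda\theta-\varepsilon/2,\qquad\sup(\tilde f-\lambda\xi)\ge-\lambda\theta .$$

Since $\tilde f\ge f$ everywhere, $\varrho(\tilde f)\ge\varrho(f)+\Pi(E)\varepsilon/2$. This is a contradiction. ∎

### B.2. Proof of Proposition 2

Normalize $\phi'(1)=0$, so that $\phi\ge0$, and let $g=(\phi^*)'$. The function $g$ is continuous and is strictly increasing where it is positive. It satisfies $g(-\infty)=0$, $g(0)=1$ and $g(\infty)=\infty$.

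Suppose $f$ has law $\mu$ under $\widehat P$. The Fenchel–Young inequality gives the formula of Ben-Tal and Teboulle [14]:

$$
\mathcal G_D(f)=R(\mu):=\min_t\Big\{\int\phi^*(y+t)\,\mu(dy)-t\Big\}.\tag{5}
$$

The unique minimizer $t(\mu)$ solves $\int g(y+t)\,\mu(dy)=1$, and the optimal density is $g(f+t(\mu))$. In particular, $\mathfrak M$ is law-invariant. By Theorem 2, $\mathfrak M=\{K\le1\}$ for a resampling cost $K$. We show that $K=D$.

**Step 1: adding mass on a rare event.** Choose sets $A_n$ with $\widehat P(A_n)=1/n$. For $s\in(0,1]$, let $m_n(s)>1/n$ solve $\phi(nm_n(s))=ns$. Superlinearity gives $m_n(s)\to0$. By Jensen's inequality, $Q(A_n)\ge m_n(s)$ implies $D(Q)\ge s$, and $\sup_{Q\in\mathfrak M}Q(A_n)\le m_n(1)\to0$.

Fix $P\in\mathfrak M$ and $s\in(0,1)$. Call a sequence $(P_n)$ *admissible* for $(P,s)$ if $P_n\to P$ in total variation and $P_n(A_n)\ge m_n(s)$ for large $n$. Put

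$$k_n(s)=\inf\{K(Q):Q(A_n)\ge m_n(s)\}.$$

We claim that every admissible sequence satisfies

$$D(P_n)\ge D(P)+s-o(1),\tag{6}$$

$$K(P_n)\ge K(P)+k_n(s)-o(1),\tag{7}$$

and that each bound is attained, up to $o(1)$, by some admissible sequence.

Inequality (6) follows from Jensen's inequality on $A_n$ and Fatou's lemma on its complement. To attain it, use the density $nm_n(s)$ on $A_n$ and $L_P$ elsewhere. Restore total mass one by adding a constant $o(1)$ on $\{1/j\le L_P\le j\}\setminus A_n$, for a fixed large $j$. The case $P=\widehat P$ shows that, for large $n$, the infimum defining $k_n(s)$ can be restricted to $\mathfrak M$.

For (7), let $X\sim P_n$ be optimally coupled with $\xi$. Put $(X',X'')=(\widehat X,X)$ if $X\in A_n$, and $(X',X'')=(X,\widehat X)$ otherwise. Then $\xi(X)=\xi(X')+\xi(X'')$. The law of $X'$ tends to $P$, and $\Pr(X''\in A_n)\ge m_n(s)$. Lower semicontinuity of $K$ gives (7).

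To attain (7), take near-minimizers $Q_n\in\mathfrak M$ for $k_n(s)$. Couple $X\sim P$ and $Y_n\sim Q_n$ optimally with the same $\xi$. Select $Y_n$ if it lies in $A_n$, and $X$ otherwise.

**Step 2: $K=D$ on $\mathfrak M$.** Let $P,Q\in\mathfrak M$ with $D(P)<D(Q)$. Choose $s$ with $D(P)+s<1<D(Q)+s$. A sequence attaining (6) for $P$ is eventually inside $\mathfrak M$. A sequence attaining (7) for $Q$ is eventually outside. Therefore

$$K(P)+k_n(s)\le1+o(1),\qquad K(Q)+k_n(s)\ge1-o(1),\tag{8}$$

and so $K(P)\le K(Q)$.

On a segment from $\widehat P$ to another point of $\mathfrak M$, both $K$ and $D$ are convex and continuous, and $D$ is strictly increasing. It follows that $K=\eta\circ D$ on $\mathfrak M$ for a continuous nondecreasing function $\eta:[0,1]\to[0,1]$. We have $\eta(0)=0$, and convexity of $K$ gives $\eta<1$ on $[0,1)$. Step 1 now yields $k_n(s)\to\eta(s)$.

Let $a=D(P)$ with $a+s<1$. Applying (7) to a sequence attaining (6) gives $\eta(a+s)\ge\eta(a)+\eta(s)$. In particular, $\eta(a)+\eta(s)<1$, so a sequence attaining (7) is eventually in $\mathfrak M$. Applying (6) to it gives the reverse inequality. Thus $\eta$ is linear.

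Finally, (8) with $D(Q)=1$ gives $\eta(1)+\eta(s)\ge1$ for all $s\in(0,1)$. Hence $\eta(1)=1$, and $K=D$ on $\mathfrak M$.

**Step 3: analytic continuation.** Suppose the maximizer $P^*$ of $\mathbb E_P[f]-D(P)$ has $D(P^*)<1$. By Step 2, it maximizes $\mathbb E_P[f]-K(P)$ over $\mathfrak M$. Every segment from $P^*$ to a point of finite $K$ starts inside $\mathfrak M$. Concavity then shows that $P^*$ is a global maximizer, so $\mathcal G_K(f)=\mathcal G_D(f)$.

Let $f$ have law $\mu$ with support $y_0<\dots<y_m$, and put $z_k=\mu((-\infty,y_k))$ for $1\le k\le m$. Writing $\mathcal G_K(\mu)$ for $\mathcal G_K(f)$, we have

$$
y_m-\mathcal G_K(\mu)=\int_{y_0}^{y_m}\mathbb E\Big[\prod_i\mu\big((-\infty,r+a_i]\big)\Big]\,dr .\tag{9}
$$

Each product is a monomial in $z_1,\dots,z_m$. So (9) is a power series in $z$ with nonnegative, summable coefficients.

Put $\mu_\theta=(1-\theta)\delta_{-t(\mu)}+\theta\mu$. Then $t(\mu_\theta)=t(\mu)$, so $R(\mu_\theta)$ is affine in $\theta$. The divergence of the optimal density is proportional to $\theta$. Hence $\mathcal G_K(\mu_\theta)=R(\mu_\theta)$ for small $\theta$. By (9), the left side is analytic on $(0,1)$ and continuous on $[0,1]$. Equality therefore holds at $\theta=1$.

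Thus $\mathcal G_K=\mathcal G_D$ on simple losses, and by approximation on all losses. It follows that $K=D$. ∎

### B.3. Proof of Proposition 3

We keep the notation of B.2 and use standard facts about completely monotone functions on $(0,\infty)$ [15]. They are the Laplace transforms of measures on $[0,\infty)$. They are log-convex, and they are closed under products and finite pointwise limits. Their pointwise convergence is locally uniform on the right half-plane.

**Step 1: a power series for the density.** We claim the following.

> (PS) For a fixed support $y_0<\dots<y_m$ and any $y<y_m$, the quantity $g(y+t(\mu))$ is a power series in $z$ with nonnegative coefficients.

Add $y$ and $y+\varepsilon<y_m$ as adjacent support points. Differentiate (9) in the direction that moves mass from $y+\varepsilon$ to $y$. By (5), this shows that $\phi^*(y+\varepsilon+t(\mu))-\phi^*(y+t(\mu))$ is a power series with nonnegative coefficients. Let the added weights tend to zero, and divide by $\varepsilon$. Since $t(\mu)\le-y_0$, the sums of the coefficients stay bounded as $\varepsilon\to0$. A coefficientwise convergent subsequence proves (PS).

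For $-b<t<0$, the law $(1-w)\delta_0+w\delta_b$ has minimizer $t$ exactly when

$$w=w_b(t):=\frac{1-g(t)}{g(b+t)-g(t)}.$$

By (PS), $g(t)$ is a nonzero power series in $1-w$ with nonnegative coefficients. So $g$ is positive everywhere, and hence strictly increasing.

**Step 2: growth is at most exponential.** Choose $-1<t_1<t_2<t_3<0$ such that $g(t_2)=(g(t_1)+g(t_3))/2$ and $w_1(t_1)\le\frac32w_1(t_2)$. For large $b$, fix $w=w_b(t_3)$ and consider the laws $(1-u-w)\delta_0+u\delta_1+w\delta_b$. The minimizer equals $t\in[t_1,t_3]$ when

$$u=u(t):=w_1(t)\big(1-w/w_b(t)\big).$$

By (PS), $g(t)$ is a convex decreasing function of $u$. So $u$ is a convex function of $g(t)$. As $u(t_3)=0$, we get $u(t_2)\le\frac12u(t_1)\le\frac34w_1(t_2)$. This says that $w_b(t_3)/w_b(t_2)\ge1/4$, which implies

$$\liminf_{b\to\infty}\frac{g(b+t_2)}{g(b+t_3)}\ge\frac14 .$$

Iterating, $\liminf_{b\to\infty}g(b+t)/g(b)>0$ for every $t<0$.

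**Step 3: growth has a definite exponential rate.** By Helly's theorem, the functions $t\mapsto g(b+t)/g(b)$ on $t<0$ have pointwise limits along subsequences. Let $\gamma_1,\gamma_2$ be two such limits, taken along $b_n<b_n'$. They are positive by Step 2.

Consider laws with masses $w,w'$ at $b_n,b_n'$ and the rest at $0$. Parametrize them by $s_1,s_2>0$ through

$$1-w'=e^{-s_2/g(b_n')},\qquad1-w-w'=(1-w')\,e^{-s_1/g(b_n)}.$$

Fix $y$. By (PS), for large $n$, $g(y+t(\mu))$ is the Laplace transform in $(s_1,s_2)$ of a measure of mass at most $g(y)$. A subsequence of these transforms converges locally uniformly to the transform $\Lambda$ of a finite measure $\nu$ on $[0,\infty)^2$. For every $t<0$,

$$
\Lambda(s_1,s_2)=g(y+t)\quad\text{whenever}\quad s_1\gamma_1(t)+s_2\gamma_2(t)=1-g(t).\tag{10}
$$

Indeed, take $w=s_1\gamma_1(t)/(g(b_n+t)-g(t))$, and define $w'$ likewise. These weights have minimizer exactly $t$, and their parameters tend to $(s_1,s_2)$.

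Differentiating twice along the segment in (10) gives

$$\int\big(\gamma_2(t)r_1-\gamma_1(t)r_2\big)^2e^{-s_1r_1-s_2r_2}\,\nu(dr)=0 .$$

Since $\Lambda$ is not constant, $\nu$ has mass away from the origin. So $\gamma_1(t)/\gamma_2(t)$ does not depend on $t$. Hence $g(b+t)/g(b+t')$ converges as $b\to\infty$ for all $t,t'<0$. Shifting $b$, we see that $\lim_bg(b+t)/g(b)$ exists for all real $t$. This limit is positive, monotone and multiplicative, so it equals $e^{\kappa t}$ for some $\kappa\ge0$.

Now (10) says that $g(y+t)$ is a completely monotone function of $(1-g(t))e^{-\kappa t}$. If $\kappa=0$, the case $y=0$ gives a Laplace transform equal to $1-s$ on $(0,1)$, which is impossible. So $\kappa>0$. Multiplying $\phi$ by $\kappa$, we may assume $\kappa=1$.

Substitute $r=y+t$. Then, for $r<y$, $g(r)$ is a completely monotone function of $(1-g(r-y))e^{-r}$. Letting $y\to\infty$ shows that $g(t)$ is a completely monotone function of $\sigma=e^{-t}$. Thus $g$ is analytic and $g'>0$. Moreover, locally uniformly on the strip $|\operatorname{Im}t|<\pi/2$,

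$$
\frac{g(b+t)}{g(b)}\to e^t,\qquad\frac{g'(b+t)}{g(b)}\to e^t,\qquad g(t-b)\to0\qquad(b\to\infty).\tag{11}
$$

**Step 4: alternating derivatives.** Let a loss take the values $y_1,\dots,y_n$ on sets of masses $p_1,\dots,p_n$. View $R$ as a function of these values, and put $S(t)=\sum_ip_ig(y_i+t)$. By (5), $\partial_1R=p_1g(y_1+t)$ at the root of $S(t)=1$. For $2\le k\le n$,

$$
(-1)^{k-1}\partial_1\cdots\partial_kR=(k-2)!\ \operatorname*{Res}_{S(t)=1}\ \frac{\prod_{i\le k}p_i\,g'(y_i+t)}{(S(t)-1)^{k-1}} .\tag{12}
$$

For $k=2$ this is implicit differentiation. Higher orders follow by differentiating the contour integral around the real root. By (1) and (2), the left side is nonnegative.

Fix $s>0$ and $2\le j\le k$. Take $y_1=\dots=y_j=0$ and $y_{j+1}=\dots=y_k=b$. Put a further mass $s/g(b)$ at $b$, and the remaining mass at $-b$. Divide (12) by $p_1\cdots p_k\,g(b)^{k-j}$. Let $p_1,\dots,p_k\to0$, and then $b\to\infty$. By (11),

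$$\operatorname*{Res}_{t=-\log s}\ \frac{g'(t)^je^{(k-j)t}}{(se^t-1)^{k-1}}\ge0 .$$

Define $\psi(\sigma)=\sigma g'(-\log\sigma)$ and $E_j(\sigma)=\sigma^{-2}\psi(\sigma)^j$. After the change of variable $\sigma=e^{-t}$, the inequality becomes

$$(-1)^mE_j^{(m)}\ge0\quad\text{on }(0,\infty),\qquad m\ge j-2.\tag{13}$$

In particular, $E_3$ is completely monotone, so $\psi(\sigma)=O(\sigma^{2/3})$ at infinity.

Suppose $E_j$ is completely monotone. Then $E_{j+1}=E_j\psi=o(\sigma)$ at infinity. If the sign condition in (13) holds for $E_{j+1}$ at order $m+1\ge2$, then $(-1)^mE_{j+1}^{(m)}$ is nonincreasing. Its limit at infinity must be zero, because $E_{j+1}=o(\sigma)$. So the sign condition holds at order $m$ as well. By induction, every $E_j$ with $j\ge3$ is completely monotone. Since $E_j^{1/j}\to\psi$, the function $\psi$ is nonincreasing and log-convex, and hence convex.

**Step 5: conclusion.** The function $g''(t)-g'(t)=-\psi'(e^{-t})$ is nonnegative and nondecreasing. Both $g$ and $g'$ vanish at $-\infty$, so $g'\ge g$. Furthermore, either $g'=g$ everywhere, or $g'(t)-g(t)\ge\varepsilon t$ for some $\varepsilon>0$ and all large $t$.

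At $\ell=g(t)$ we have $\ell\phi''(\ell)=g(t)/g'(t)$. By (11), $g'(t)\sim\ell$ and $t\sim\log\ell$ as $t\to\infty$. The case $g'=g$ is KL. This proves (II) and (III), with $\lambda=1$ in the present normalization. ∎

### B.4. The Example in Remark 3

Let $\beta=1/\alpha\in(1,2)$ and $C=1/\Gamma(-\beta)>0$. Define $\phi$ by $\phi(1)=0$ and $\phi'=g^{-1}$, where

$$g(t)=C\int_{e^{-t}}^\infty r^{-\beta-1}e^{-r}\,dr .$$

With $w=e^{-t}$ and $\ell=g(t)\to\infty$,

$$\ell\phi''(\ell)=\int_1^\infty r^{-\beta-1}e^{-(r-1)w}\,dr=\frac1\beta-O(\ell^{-\alpha}).$$

This expression is not constant, so $D_\phi$ is not a multiple of KL.

In (12) we now have $1-S=w^{-\beta}B(w)$, where

$$B(w)=w^\beta-C\int_0^\infty v(r)\,r^{-\beta-1}e^{-rw}\,dr,\qquad v(r)=\sum_ip_i\mathbf 1\{r>e^{-y_i}\}\le1 .$$

Here $B'>0$, and $B''(w)=C\int_0^\infty(1-v(r))r^{1-\beta}e^{-rw}\,dr$ is completely monotone. Hence $1/B'$ is completely monotone [15]. Up to a positive factor, (12) equals

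$$\Big(-\frac1{B'}\frac d{dw}\Big)^{k-2}\Big[\frac{w^{-\beta-1}\exp(-w\sum_{i\le k}e^{-y_i})}{B'(w)}\Big]$$

at the zero of $B$. This is nonnegative, because the operator preserves complete monotonicity.

These derivative signs, together with $\partial_iR\ge0$, imply (CA). To see this, put $\Delta_aR(y)=R(y)-R(y\vee a)$. The identity

$$\Delta_{a\vee a'}R(y)=\Delta_aR(y)+\Delta_{a'}R(y\vee a)$$

reduces (CA) to vectors that raise one coordinate each. Two differences in the same coordinate combine into one, and differences in distinct coordinates are signed integrals of the derivatives above. So (CA) holds for simple losses, and by approximation for continuous ones. Theorem 1 shows that $D_\phi$ is a randomized cost. ∎
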